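# A Short Proof of the Tarel–Boughorbel Formula for Average Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tarel and Boughorbel gave a formula for the average precision of an additive similarity measure in a two-class model of image retrieval. The feature components are independent and share one pdf up to translation. We prove the formula as the dimension grows and the differences between class means tend to zero, under explicit moment, continuity and non-degeneracy conditions. For the $L_\beta$ distances, $\beta>1$, it is enough that the moments in the formula be finite. The proof builds the intra- and inter-distances from the same noise and compares them at a single point. It uses the ordinary central limit theorem once and never locates the retrieval threshold. In the same limit, we deduce that $L_2$, $L_1$ and $L_\infty$ do at least as well as any fixed $L_\beta$, $\beta\ge1$, for Gaussian, exponential and uniform features respectively.

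## 1. INTRODUCTION

A retrieval system ranks images by the distance from their feature vectors to that of a query. Which distance works best depends on how the features vary inside a class, so the choice is a statistical question [1, 7].

The main result of Tarel and Boughorbel [7, eq. (5)] concerns distances $\sum_{i=1}^N\delta(q_i-s_i)$. It states that the average precision satisfies

$$\overline P\simeq G(r),\qquad r=\frac{\sum_i m_i^2}{4\sqrt N}\,\frac{E\,\delta''(v)}{\sqrt{\operatorname{Var}\delta(v)}}.\tag{1}$$

Here $G$ is the standard Gaussian cdf, $v$ is the difference in one component between two images of the same class, and the $m_i$ are the differences between the class means. In [7], this is an approximation for large $N$ and small $m_i$, with no formal statement about the error. We prove that $\overline P-G(r)\to0$ as $N\to\infty$ and $\max_i|m_i|\to0$, under the regularity conditions of Section 3. When $E\delta''(v)\ne0$, no relation between these two limits is required.

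The derivation in [7] applies a central limit theorem to the intra-distance, and a second one, for non-identically distributed terms, to the inter-distance. It then approximates the mean and variance of the latter, and solves for the retrieval threshold in the resulting Gaussian model. We keep the first limit theorem and the expansion of the mean. A one-line bound replaces both the second limit theorem and the variance approximation. A monotonicity remark removes the threshold equation.

We know of no earlier rigorous proof of (1) in this generality, but several results are close. Biau and Mason [2] prove limit theorems for $p$-norms of vectors with iid components. For asymptotically Gaussian data, Pinelis [4] obtains the analogous power formula for $p$-norm tests. He uses Berry–Esseen bounds and infinitely divisible limits, and also covers shifts that are not small. In biometrics, $1-\overline P$ is called the equal error rate and has been studied for Gaussian scores [5]. The last ratio in (1) corresponds to the efficacy of weak-signal detection theory [3, 6]. Our tools are classical too. In particular, discarding a perturbation through its mean square is a standard device [8, Ch. 19]. Our contribution is the short route to (1).

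Section 2 recalls the model, and Section 3 proves the formula. Section 4 applies it to the $L_\beta$ distances. Section 5 discusses a separate formula of [7] for power-transformed features.

## 2. STATISTICAL MODEL

Following [7], consider two classes of equal size, with the query drawn from the first. After subtraction of their means, all feature components are iid with pdf $e$. Let $v$ be the difference of two independent variables with pdf $e$. Its pdf $f$ is even. Let $m_1,\dots,m_N$ be the differences between the class means. They may depend on $N$.

Let $v_1,v_2,\dots$ be independent copies of $v$. The intra- and inter-distances have the same laws as

$$X=\sum_{i=1}^N\delta(v_i)\qquad\text{and}\qquad Y=\sum_{i=1}^N\delta(v_i+m_i)$$

respectively. Denote their cdfs by $D_{11}$ and $D_{12}$. The system returns half of the database on average. Its threshold $t$ and its average precision are therefore defined by

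$$\overline P=D_{11}(t)=1-D_{12}(t).$$

Only the two marginal laws enter this definition, so we are free to use the same $v_i$ in $X$ and $Y$.

The function $D_{11}$ is nondecreasing and $1-D_{12}$ is nonincreasing. Hence $1-D_{12}(u)\le\overline P\le D_{11}(u)$ for $u\ge t$, and the reverse inequalities hold for $u<t$. Thus, for every $u$,

$$\overline P\ \text{ lies between }\ \Pr(X\le u)\ \text{ and }\ \Pr(Y>u).\tag{2}$$

The same inequalities hold if the cdfs have jumps and ties at $t$ are broken at random. To evaluate $\overline P$, it is therefore enough to find one point $u$ where the two probabilities nearly agree.

## 3. OPTIMIZATION CRITERION

Fix $e$ and an even, continuously differentiable function $\delta$ whose derivative is locally absolutely continuous. Put

$$\sigma^2=\operatorname{Var}\delta(v),\qquad\kappa=E\,\delta''(v).$$

We make two assumptions, which say that these quantities exist and are stable under a small shift:

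- **(A)** $0<\sigma<\infty$, and $E\big(\delta(v+m)-\delta(v)\big)^2\to0$ as $m\to0$.
- **(B)** $E|\delta''(v+m)|$ is bounded for $m$ near $0$, and $E\delta''(v+m)\to\kappa$ as $m\to0$.

We use three textbook facts [8, Ch. 2]:

- Standardized sums of iid variables with finite positive variance converge in law to $G$.
- Adding a term that tends to $0$ in mean square does not change a limit in law.
- Cdfs that converge pointwise to $G$ converge uniformly.

Let $N\to\infty$ and $\max_i|m_i|\to0$.

**Step 1: the two distances fluctuate together.** Define $Z$ and $R$ by

$$Z=\frac{X-EX}{\sigma\sqrt N},\qquad Z+R=\frac{Y-EY}{\sigma\sqrt N}.$$

The terms of $Y-X$ are independent, so (A) gives

$$ER^2=\frac{\operatorname{Var}(Y-X)}{N\sigma^2}\le\frac1{\sigma^2}\max_iE\big(\delta(v+m_i)-\delta(v)\big)^2\to0.$$

By the three facts, the cdfs of $Z$ and $Z+R$ both converge uniformly to $G$.

**Step 2: compare at the midpoint.** Take $u=(EX+EY)/2$ in (2), and put

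$$a=\frac{EY-EX}{2\sigma\sqrt N}.$$

Then $\overline P$ lies between $\Pr(Z\le a)$ and $\Pr(Z+R>-a)$. Since $1-G(-a)=G(a)$, Step 1 shows that both are $G(a)+o(1)$. Hence

$$\overline P=G(a)+o(1).\tag{3}$$

**Step 3: expand the mean.** Since $f$ and $\delta$ are even, $E\delta(v+m)=E\delta(v-m)$. Taylor's formula, with (B) to justify Fubini's theorem and the limit, gives

$$\begin{aligned}E\delta(v+m)-E\delta(v)&=\tfrac12E\big[\delta(v+m)+\delta(v-m)-2\delta(v)\big]\\&=\frac{m^2}2\int_{-1}^1(1-|w|)\,E\delta''(v+wm)\,dw=\frac{m^2}2\big(\kappa+o(1)\big).\end{aligned}\tag{4}$$

Summing over the components,

$$a=\frac{\sum_im_i^2}{4\sigma\sqrt N}\big(\kappa+o(1)\big).$$

If $\kappa\neq0$, then $a=(1+\varepsilon_N)r$ with $\varepsilon_N\to0$, and $G((1+\varepsilon_N)x)\to G(x)$ uniformly in $x$ by the third fact. If instead $\sum_im_i^2=O(\sqrt N)$, then $a-r\to0$. In both cases $G(a)-G(r)\to0$. With (3), this proves the following.

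**Theorem.** *In the model of Section 2, let $\delta$ be as above and satisfy (A) and (B). Let $N\to\infty$ and $\max_i|m_i|\to0$. If $\kappa\ne0$, or if $\sum_im_i^2=O(\sqrt N)$, then*

$$\overline P=G\left(\frac{\kappa\sum_im_i^2}{4\sigma\sqrt N}\right)+o(1).\tag{5}$$

Some restriction is necessary when $\kappa=0$. For standard Gaussian $v$ and $\delta(x)=(x^2-3)^2$, we have $\kappa=0$ and $E\delta(v+m)=6+m^4$. With $m_i=N^{-1/10}$, equation (3) gives $\overline P\to1$, whereas $G(r)=\frac12$.

## 4. OPTIMIZATION OVER β

We now take $\delta(x)=|x|^\beta$ and write $M_p=E|v|^p$. For $\beta>1$,

$$\kappa=\beta(\beta-1)M_{\beta-2},\qquad\sigma^2=M_{2\beta}-M_\beta^2.\tag{6}$$

Assume only that $M_{2\beta}$ and $M_{\beta-2}$ are finite. We have $\sigma>0$ because $v$ has a pdf. Dominated convergence gives the limit in (A), and also gives (B) when $\beta\ge2$.

For $1<\beta<2$, we use the familiar representation of a negative power as a mixture of Gaussians. By a change of scale, there is a constant $c>0$ such that

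$$|x|^{\beta-2}=c\int_0^\infty e^{-w^2x^2/2}\,w^{1-\beta}\,dw.$$

The characteristic function of $v$ is $|\varphi|^2$, where $\varphi$ is that of $e$. If $\xi$ is standard Gaussian and independent of $v$, then

$$E\,e^{-w^2(v+m)^2/2}=E\cos\big(w\xi(v+m)\big)=E\big[|\varphi(w\xi)|^2\cos(w\xi m)\big],$$

which is largest at $m=0$. Integrating in $w$ gives $E|v+m|^{\beta-2}\le M_{\beta-2}$. Fatou's lemma gives the matching lower limit as $m\to0$, so (B) holds.

The case $\beta=1$ follows as well, because smoothness and (B) served only to obtain the expansion (4). If $f$ is continuous at $0$, the first line of (4) gives

$$E|v+m|-E|v|=E(|m|-|v|)_+=m^2\big(f(0)+o(1)\big).$$

We have proved the following.

**Corollary.** *Let $N\to\infty$ and $\max_i|m_i|\to0$. For $\beta>1$, formula (5) holds for $L_\beta$ with the values (6) whenever $M_{2\beta}$ and $M_{\beta-2}$ are finite. For $\beta=1$, it holds with $\kappa=2f(0)$ whenever $M_2$ is finite and $f$ is continuous at $0$.*

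This is the precision formula given by [7, eq. (8)]. The speed defined there equals $(M_2\kappa/2\sigma)^2$. For a given pdf, the best exponent is therefore the one that maximizes $\kappa/\sigma$. Up to $o(1)$, its precision is at least that of any other fixed exponent. Rescaling $v$ does not affect this comparison. The three optima below were identified in [7] with the help of plotted curves, and we now prove them.

### 4.1 Gaussian

Take $v$ standard Gaussian. Integration by parts gives $M_{p+2}=(p+1)M_p$ for $p>-1$, and we also have $M_1=2f(0)$. Hence, for every $\beta\ge1$,

$$\kappa=\beta M_\beta=M_{\beta+2}-M_\beta=\operatorname{Cov}(|v|^\beta,v^2)\le\sqrt2\,\sigma.$$

The last step is the Cauchy–Schwarz argument usual in detection theory. Equality holds exactly when $|v|^\beta$ is an affine function of $v^2$. So $\beta=2$ is the unique maximizer.

### 4.2 Exponential

For unit exponential features, $f(x)=\frac12e^{-|x|}$ and $M_p=\Gamma(p+1)$. Thus $\kappa=M_\beta$ for every $\beta\ge1$. With $\ell(p)=\log M_p$,

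$$\log(1+\sigma^2/\kappa^2)=\ell(2\beta)-2\ell(\beta).$$

By Hölder's inequality $\ell$ is strictly convex, so the derivative $2\ell'(2\beta)-2\ell'(\beta)$ is positive. Hence $\beta=1$ is the unique maximizer on $[1,\infty)$.

### 4.3 Uniform

For features uniform on a unit interval, $f(x)=(1-|x|)_+$ and $M_p=2/((p+1)(p+2))$. Thus $\kappa=2$ for every $\beta\ge1$, while $\sigma^2\le M_{2\beta}\to0$ as $\beta\to\infty$. So no finite exponent maximizes $\kappa/\sigma$.

The $L_\infty$ distance is not additive, and (5) does not apply to it. However, (2) holds for any distance. For $L_\infty$, once all $|m_i|\le1$, we have $D_{11}(1)=1$ and $D_{12}(1)=\prod_i(1-m_i^2/2)$. Taking $u=1$ gives

$$\overline P_\infty\ge1-\exp\Big(-\tfrac12\sum_im_i^2\Big).$$

Moreover, $f$ is even and unimodal, so $\Pr(|v+m|\le u)\le\Pr(|v|\le u)$. This gives $D_{12}\le D_{11}$, and hence $\overline P_\infty\ge\frac12$.

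Along a subsequence where $\sum_im_i^2\to\infty$, we get $\overline P_\infty\to1$. Along one where this sum is bounded, (5) gives $\overline P_\beta\to\frac12$. Therefore $\overline P_\infty\ge\overline P_\beta-o(1)$ for every fixed $\beta\ge1$.

## 5. OPTIMIZATION OVER α

A variant of (1) for the measure $\sum_i(q_i^\alpha-s_i^\alpha)^2$ appears in [7, eq. (12)]. It is not a case of the theorem, but our proof shows what can be said about it. Suppose component $i$ contributes $W_i(0)$ to $X$ and $W_i(m_i)$ to $Y$, where the $W_i$ are iid copies of a random function $W$. Steps 1 and 2 need only that $0<\operatorname{Var}W(0)<\infty$ and that $W$ be mean-square continuous at $0$. Equation (3) then holds.

When the second class is a translate of the query's class, the mean can have a linear term, and the variant can fail. Take $\alpha=2$ and independent unit exponential variables $x,y$, and translate the second class upward by $m$. Then $W(m)=(x^2-(y+m)^2)^2$, and

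$$EW(m)-EW(0)=16m+8m^2+4m^3+m^4.$$

With $m=N^{-1/3}$ in every component, (3) gives $\overline P\to1$. The variant makes the argument of $G$ a constant times $\sqrt N\,m^2$, and so predicts $\overline P\to\frac12$.

The variant is recovered if one instead takes $W(m)=((x+m/2)^\alpha-(y-m/2)^\alpha)^2$, which measures the intra-distance halfway between the classes. Let $\alpha>0$, and let $x,y$ be iid with a pdf supported in a compact subinterval of $(0,\infty)$. Then $EW(m)$ is even and smooth near $0$, with second derivative at $0$ equal to

$$\kappa=\alpha\big[(2\alpha-1)Ex^{2\alpha-2}+\alpha(Ex^{\alpha-1})^2-(\alpha-1)Ex^{\alpha-2}\,Ex^\alpha\big].$$

So the expansion (4) holds for $W$. If $\kappa\ne0$ or $\sum_im_i^2=O(\sqrt N)$, we obtain (5) with $\sigma^2=\operatorname{Var}W(0)$, which is the expression in [7, eq. (12)].

## 6. CONCLUSIONS

Under the conditions of Section 3, the formula of Tarel and Boughorbel follows from one central limit theorem, one Taylor expansion and two elementary remarks. With shared noise, the two distances differ by a constant up to negligible fluctuations. By monotonicity, the precision can be read at any point where the two error rates nearly agree.

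The result has the scope of the original model: two classes, independent components with a common shape, and one threshold for all queries. It is a limit statement and gives no rate of convergence. We have not addressed the experimental findings of [7] or its numerical optimization for other pdfs.

## 7. REFERENCES

[1] S. Aksoy and R. M. Haralick. Feature normalization and likelihood-based similarity measures for image retrieval. *Pattern Recognition Letters*, 22(5):563–582, 2001.

[2] G. Biau and D. M. Mason. High-dimensional $p$-norms. arXiv:1311.0587, 2013.

[3] J. H. Miller and J. B. Thomas. Detectors for discrete-time signals in non-Gaussian noise. *IEEE Transactions on Information Theory*, 18(2), 1972.

[4] I. Pinelis. Asymptotic efficiency of $p$-mean tests for means in high dimensions. arXiv:1006.0505, 2010.

[5] N. Poh and S. Bengio. EER of fixed and trainable fusion classifiers: A theoretical study with application to biometric authentication tasks. In *Multiple Classifier Systems*, 2005.

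[6] H. V. Poor and J. B. Thomas. Locally optimum detection of discrete-time stochastic signals in non-Gaussian noise. *Journal of the Acoustical Society of America*, 63(1):75–80, 1978.

[7] J.-P. Tarel and S. Boughorbel. On the choice of similarity measures for image retrieval by example. In *ACM International Conference on Multimedia*, 2002.

[8] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
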